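# A Short Proof of Linear Convergence for Stochastic Outlier-Robust PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maunu, Yu and Lerman gave a linear convergence theorem for noisy and minibatch gradient methods in outlier-robust PCA. We prove it from a single one-step inequality and a single stopping time. The key quantity measures how far the sines of the principal angles exceed a falling threshold. The argument treats all three of their algorithms at once and uses only the singular value decomposition and elementary inequalities. It gives explicit constants, allows every batch size, and improves the error after $R$ runs from $a/2^R$ to $a/4^R$. Two details of the original statement need correction, as we show by example.

## 1 Introduction

*Outlier-robust PCA* asks for the subspace that contains the uncorrupted part of a dataset. One approach minimizes the sum of distances from the data to a candidate subspace. Although this problem is nonconvex, gradient descent solves it locally under a condition called *stability* [2]. The main theorem of Maunu, Yu and Lerman [1, Theorem 5] states that *stochastic* gradients also suffice, and that halving the step size at regular intervals gives a linear rate.

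Their proof follows the largest principal angle. It treats Gaussian noise and minibatches separately, applies a maximal inequality twice in each case, combines the cases, and then inducts over restarts. It also linearizes a smallest singular value. This is delicate when that value is repeated, since the relevant singular vectors then depend on the noise.

We instead follow all the angles that exceed a threshold. The resulting potential is a Euclidean distance, so a gradient step is analyzed by expanding a square. The drift of the method pays for lowering the threshold, and one estimate gives both confinement and convergence.

### 1.1 Background

Let $\mathcal X=\mathcal X_{\rm in}\cup\mathcal X_{\rm out}$ consist of $N$ unit vectors in $\mathbb R^D$. The inliers $\mathcal X_{\rm in}$ lie on an $r$-dimensional subspace $L_\star$. Write $O(D,r)$ for the $D\times r$ matrices with orthonormal columns, and let $V_\star\in O(D,r)$ span $L_\star$. With $Q_V=I-VV^\top$, the Grassmannian least absolute deviations problem is

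$$\min_{V\in O(D,r)}F(V),\qquad F(V)=\frac1N\sum_{x\in\mathcal X}\|Q_Vx\|.\tag{GLAD}$$

### 1.2 Contributions

1. We give a short, self-contained proof of [1, Theorem 5]. Its single-run case gives Theorems 2–4 of that paper.
2. The proof needs only unbiased gradients of bounded variance. In particular, minibatches need no stability assumption of their own.
3. We correct two details in [1]: the initialization radius when $\gamma>2/3$, and the dependence of the first run on the target accuracy. Both corrections are necessary.

### 1.3 Review of Directly Related Work

The survey [3] describes the field. The stability statistic and the local analysis of deterministic gradient descent are due to Maunu, Zhang and Lerman [2]. Global convergence of a reweighted least squares method for (GLAD) is proved in [4]. We know of no proof of the stochastic theorem other than that of [1].

Expanding a squared distance under geometrically decaying steps is classical [5]. Zhu et al. [6] do this on the Grassmannian under a Riemannian regularity condition, and our inequality (A.2) with $\alpha=0$ is a condition of that kind. Li et al. [7] obtain linear rates on the Stiefel manifold for deterministic and incremental methods.

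The closest general stochastic result is that of Davis, Drusvyatskiy and Charisopoulos [8], who also control escape by a stopping time. They assume a convex constraint set, start in a Euclidean neighborhood of the solutions, and restart from randomly chosen iterates. The theorem considered here concerns last iterates and a neighborhood defined by the largest angle.

Several other ideas in our proof have precedents. Drift arguments go back to Hajek [9] and are applied to stochastic approximation in [10]. Smooth substitutes for nonsmooth norms appear in [11], distances to enlarged target sets in [12], shrinking tubes in [13], and moving spectral barriers in [14]. What we add is the potential (3.3) and the fact that stability controls its drift at every threshold.

### 1.4 Notation

The principal angles between the span of $V$ and $L_\star$ are $\theta_1(V)\ge\dots\ge\theta_r(V)$. Their sines $z_j(V)$ are the singular values of $Q_VV_\star$. As in [1], error is measured by $d_r^2(V,V_\star)=1-\cos\theta_1(V)$, which satisfies

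$$d_r^2(V,V_\star)\le z_1(V)^2\le 2d_r^2(V,V_\star).$$

We write $t_+=\max(t,0)$ and $t_+^2=(t_+)^2$. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$, and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product. The symbol $\mathbb E_k$ denotes expectation given the history up to the $k$th iterate.

## 2 Stochastic Algorithms to Minimize GLAD

Following [2], the gradient of (GLAD) is

$$\nabla F(V)=\frac1N\sum_{x\in\mathcal X}g_x(V),\qquad g_x(V)=-\frac{Q_Vxx^\top V}{\|Q_Vx\|},$$

with $g_x(V)=0$ when $Q_Vx=0$. (The minus sign is omitted in [1].) Note that $\|g_x(V)\|_F\le1$.

We consider any iteration in $O(D,r)$, with a fixed starting point $V_0$ and deterministic step sizes $\eta_k>0$, such that

$$\operatorname{span}V_{k+1}\supseteq\operatorname{span}(V_k-\eta_kG_k),\qquad \mathbb E_kG_k=\nabla F(V_k),\qquad \mathbb E_k\|G_k-\nabla F(V_k)\|_F^2\le M.\tag{2.1}$$

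The algorithms of [1] take $V_{k+1}$ to be the polar factor of $V_k-\eta_kG_k$, so they satisfy the first condition. They differ in the choice of $G_k$:

- **NGGD** adds independent $\mathcal N(0,\sigma^2)$ entries to $\nabla F(V_k)$. Here $M=\sigma^2Dr$.
- **SGGD** averages $g_x(V_k)$ over $B$ points drawn uniformly with replacement. Here we may take $M=1/B$.
- **NSGGD** does both. Here we may take $M=1/B+\sigma^2Dr$.

## 3 Theory

Section 3.1 states the theorem, and Section 3.2 relates it to the original. Section 3.3 states the two lemmas behind it. The proofs are in Appendix A.

### 3.1 Linear Convergence Analysis

The permeance, alignment and stability statistics of [1, 2], with both sums normalized by the size of the whole dataset, are

$$\mathcal P=\min_{u\in L_\star,\ \|u\|=1}\frac1N\sum_{x\in\mathcal X_{\rm in}}(u^\top x)^2,\qquad \mathcal A=\sup_{V\in O(D,r)}\Big\|\frac1N\sum_{x\in\mathcal X_{\rm out}}g_x(V)\Big\|_2,\qquad \mathcal S_\gamma(\mathcal X)=\gamma\mathcal P-\mathcal A.$$

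Clearly $\mathcal P\le1$. We assume, for some $\gamma\in(0,1]$ and some $\mathcal S$, that

$$0<\mathcal S\le\mathcal S_\gamma(\mathcal X),\qquad d_0:=d_r^2(V_0,V_\star)\le1-\gamma,\tag{3.1}$$

and we set $\mu=\gamma\mathcal S/4\le1/4$.

**Theorem 1.** *Assume (2.1) and (3.1). Fix $a,\lambda\in(0,1]$, $c_1>0$ and $\nu\in(1/2,1)$. Let*

$$m=\Big\lceil\frac{4+16M/\lambda}{\mu^2}\Big\rceil,\qquad T_1\ge\max\Big\{m,\ (mc_1^2a)^{\frac1{2\nu-1}},\ \Big(\frac{3\sqrt{d_0}}{\mu c_1a}\Big)^{\frac1{1-\nu}}\Big\},\tag{3.2}$$

*and put $s=c_1aT_1^{-\nu}$. Perform $R\ge1$ consecutive runs, where run $l$ takes $T_l$ steps of size $s/2^{l-1}$ and $m\le T_l\le T_1$. Then, with probability at least $1-2R\lambda$, the last iterate $\hat V$ satisfies*

$$d_r^2(\hat V,V_\star)<a/4^R.$$

In particular, every run after the first may have length $m$, which does not depend on $a$, $l$ or $R$.

### 3.2 Comparison with the Original Statement

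For the same step sizes, [1, Theorem 5] asserts error $a/2^R$ with probability $1-2R\lambda$, or $1-4R\lambda$ for NSGGD. Theorem 1 implies these conclusions. The hypotheses compare as follows.

**Stability.** For minibatches $\mathcal B$, [1] assumes $\mathcal S_{\gamma,\mathbb E}:=\mathbb E\,\mathcal S_\gamma(\mathcal B)>0$. Writing the spectral norm as a supremum over pairs of unit vectors shows that $\mathcal S_\gamma(\mathcal B)$ is an infimum of batch averages. The expectation of an infimum is at most the infimum of the expectations, so $\mathcal S_{\gamma,\mathbb E}\le\mathcal S_\gamma(\mathcal X)$. We may therefore take $\mathcal S=\mathcal S_{\gamma,\mathbb E}$.

**Initialization.** The requirement in [1] is $d_0\le\gamma/2$. For $\gamma\le2/3$ this implies ours. For every $\gamma\in(2/3,1]$, the statement with radius $\gamma/2$ is false (Appendix B.1).

**Later runs.** In [1] these have length $\mathcal F_j(1/2)=\Lambda^{1/(2\nu-1)}$. For NGGD,

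$$\Lambda=\max\big\{c_1c(\mathcal X)/\mathcal S,\ \sigma^2(\sqrt D+\sqrt r)^2/\lambda\big\},$$

with an unspecified constant $c(\mathcal X)$. For SGGD the second entry is $1/\lambda$. For NSGGD no formula is given, and we include both entries.

In each case $M/\lambda\le2r\Lambda$, so $m$ grows at most linearly in $\Lambda$. Since $1/(2\nu-1)>1$, we have $m\le\mathcal F_j(1/2)$ once $c(\mathcal X)$ is large enough, uniformly in $\lambda$, $\sigma$ and $R$.

**First run.** By the same bound, (3.2) and $T_1\ge\mathcal F_j(1/2)$ can be met with $T_1=O(\mathcal F_j(a/d_0))$, as in [1]. The implied constant is independent of $\lambda$, $\sigma$ and $R$.

It is also claimed in [1] that $T_1$ depends on $a$ and $d_0$ only through their ratio. This holds in (3.2) when $c_1$ is proportional to $a^{-1/2}$. It is impossible when $c_1$ is independent of $a$ (Appendix B.2).

### 3.3 A Falling Threshold

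For $\alpha\ge0$, define

$$\Phi_\alpha(V)=\Big(\sum_{j=1}^r\big(z_j(V)-\alpha\big)_+^2\Big)^{1/2}.\tag{3.3}$$

The first lemma says that a step of size $\eta$ lowers the threshold by $\mu\eta$, at a cost of $M\eta^2$.

**Lemma 1.** *Let $V_+$ be obtained from $V$ by one step of (2.1) with step size $\eta$. Suppose that $\kappa=\cos\theta_1(V)$ satisfies $\kappa(\kappa\mathcal P-\mathcal A)\ge2\mu$. Then, for all $\alpha\ge0$ and $\beta\ge\eta/\mu$,*

$$\mathbb E\big(\Phi_\alpha(V_+)-\beta\big)_+^2\le\big(\Phi_{\alpha+\mu\eta}(V)-\beta\big)_+^2+M\eta^2.$$

The second lemma deduces that the iterates stay below any barrier that falls slowly enough.

**Lemma 2.** *Assume (2.1) and (3.1), and let $0<\delta\le\mu$. Let $\rho_0\ge\dots\ge\rho_K>0$ be deterministic with $\rho_0=z_1(V_0)+\delta$, and put $\delta_k=\min(\delta,\rho_k)$. Suppose that, for all $k<K$,*

$$\rho_k-\rho_{k+1}\le\mu\eta_k,\qquad \eta_k/\delta_{k+1}\le\mu/2.$$

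*Then*

$$\Pr\big(z_1(V_k)\ge\rho_k\text{ for some }k\le K\big)\le4M\sum_{k<K}\frac{\eta_k^2}{\delta_{k+1}^2}.$$

Theorem 1 follows by choosing one barrier for the whole schedule.

## 4 Application: Differential Privacy

For a total of $K$ iterations, the private algorithms of [1] use $\sigma^2=O(K/(\epsilon N)^2)$, with the other privacy parameter held fixed. Their budget $K=O(\epsilon^2N^2)$ thus keeps $M$ bounded. It plays no other role in convergence, which is why Theorem 1 omits it.

Put $n=\epsilon N$, fix $a$, $c_1$, $\nu$ and $\zeta\in(0,2)$, and suppose that $\mu$ is bounded below. Take $R=\lceil n^{2-\zeta}\rceil$ runs of length $\lceil n^\zeta\rceil$. For large $n$, condition (3.2) holds with $\lambda$ of order $n^{-\zeta(2\nu-1)}$. The error is then at most $a\,4^{-n^{2-\zeta}}$, except with probability $O(n^{2-2\nu\zeta})$. This gives the accuracy in [1, Corollary 1], with a failure probability that tends to zero when $\zeta>1/\nu$.

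## 5 Conclusion

Stability drives down the excess of the principal angles over every threshold. This fact gives linear convergence for all unbiased gradient estimates of bounded variance, with no perturbation theory and no induction over restarts.

As in [1], the result is local and the inliers must lie exactly on the subspace. We have not optimized the constants. Since the proof uses only second moments, the run length is polynomial in $1/\lambda$. It would be interesting to obtain logarithmic dependence for Gaussian noise by an equally short argument.

# Supplementary Material

## A Supplemental Theory

### A.1 Proof of Lemma 1

Let $G$ be the gradient estimate, and abbreviate $\theta_j=\theta_j(V)$ and $z_j=z_j(V)$. Nothing changes if we multiply $V_\star$ on the right by one orthogonal matrix, and both $V$ and $G$ by another. By the singular value decomposition, we may thus assume that

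$$C:=V^\top V_\star=\operatorname{diag}(\cos\theta_j).$$

The columns $u_j$ of $V_\star$ and $v_j$ of $V$ then satisfy $u_j=\cos\theta_j\,v_j+z_jw_j$. The vectors $w_j$ with $z_j>0$ are orthonormal and perpendicular to the span of $V$, and we set the others to zero. Put $e_j=(z_j-\alpha)_+$, and let $W$ have columns $e_jw_j$.

**Bounding the new potential.** The matrix $Z=Q_VV_\star-W$ has columns $\min(z_j,\alpha)w_j$, so $\|Z\|_2\le\alpha$. Moreover,

$$V_\star=(V-\eta G)C+Z+(W+\eta GC),$$

and $Q_{V_+}$ annihilates the first term. Let $y_1,\dots,y_r$ be orthonormal right singular vectors of $Q_{V_+}V_\star$. Then $z_j(V_+)\le\alpha+\|(W+\eta GC)y_j\|$ for each $j$, and therefore

$$\Phi_\alpha(V_+)\le\|W+\eta GC\|_F.\tag{A.1}$$

**Bounding the drift.** We claim that

$$\langle W,\nabla F(V)C\rangle\le-2\mu\sum_je_j.\tag{A.2}$$

Consider an inlier $x=\sum_j\xi_ju_j$, and put $q=\|Q_Vx\|$. Then $\sum_j\xi_j^2=1$ and $q^2=\sum_j\xi_j^2z_j^2$. Let $h_j=e_j/z_j$, with $h_j=0$ if $z_j=0$. When $q>0$,

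$$\langle W,g_x(V)C\rangle=-J/q,\qquad J=\sum_j\xi_j^2h_jz_j^2\cos^2\theta_j.$$

Since $h_j$ is a nondecreasing function of $z_j$, we have $\sum_{i,j}\xi_i^2\xi_j^2(h_i-h_j)(z_i^2-z_j^2)\ge0$. This is Chebyshev's sum inequality, $q^2\sum_j\xi_j^2h_j\le\sum_j\xi_j^2h_jz_j^2$. Combining it with Cauchy–Schwarz and $\kappa\le\cos\theta_j$ gives

$$\kappa q\sum_j\xi_j^2e_j\cos\theta_j\le\Big(\kappa^2q^2\sum_j\xi_j^2h_j\Big)^{1/2}J^{1/2}\le J.$$

Hence $\langle W,g_x(V)C\rangle\le-\kappa\sum_j(u_j^\top x)^2e_j\cos\theta_j$. This also holds when $q=0$, since both sides vanish.

The inliers thus contribute at most $-\kappa\mathcal P\sum_je_j\cos\theta_j$ to the left side of (A.2). Column by column, the outliers contribute at most $\mathcal A\sum_je_j\cos\theta_j$. Since $(\kappa\mathcal P-\mathcal A)\cos\theta_j\ge2\mu$, the claim follows.

**Expanding the square.** Let $Y=W+\eta\nabla F(V)C$. By (A.2),

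$$\|Y\|_F^2\le\sum_je_j^2-4\mu\eta\sum_je_j+\eta^2.$$

If $2\mu\sum_je_j<\eta$, the right side is at most $\eta^2/(4\mu^2)+\eta^2\le\beta^2$. Otherwise it is at most

$$\sum_j(e_j^2-2\mu\eta e_j)\le\sum_j(e_j-\mu\eta)_+^2=\Phi_{\alpha+\mu\eta}(V)^2.$$

In either case, scaling $Y$ gives a deterministic matrix $Y'$ with $\|Y-Y'\|_F\le\beta$ and $\|Y'\|_F\le(\Phi_{\alpha+\mu\eta}(V)-\beta)_+$. By (A.1),

$$\big(\Phi_\alpha(V_+)-\beta\big)_+\le\big\|Y'+\eta\,(G-\nabla F(V))\,C\big\|_F.$$

Square and take expectations. The cross term vanishes, and the noise contributes at most $M\eta^2$. ∎

### A.2 Proof of Lemma 2

Let $\tau$ be the first $k\le K$ with $z_1(V_k)\ge\rho_k$, or $\infty$ if there is none. Define

$$X_k=\Big(\frac{2\,\Phi_{\rho_k-\delta_k}(V_k)}{\delta_k}-1\Big)_+^2.$$

Then $X_0=0$, and $X_\tau\ge1$ if $\tau\le K$.

Suppose that $k<\min(\tau,K)$, and put $\kappa=\cos\theta_1(V_k)$. Since $z_1(V_k)<z_1(V_0)+\delta$, we have $\kappa^2\ge\gamma^2-2\delta$. If $\kappa\ge\gamma$, then $\kappa(\kappa\mathcal P-\mathcal A)\ge4\mu$. If $\kappa<\gamma$, then

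$$\kappa(\kappa\mathcal P-\mathcal A)\ge(\gamma^2-2\delta)\mathcal P-\gamma\mathcal A\ge4\mu-2\delta\ge2\mu.$$

So Lemma 1 applies, with $\alpha=\rho_{k+1}-\delta_{k+1}$ and $\beta=\delta_{k+1}/2$. Each $z_j=z_j(V_k)$ is below $\rho_k$, and $\delta_{k+1}\le\delta_k$, so

$$\frac{z_j-\alpha-\mu\eta_k}{\delta_{k+1}}\le1-\frac{\rho_k-z_j}{\delta_{k+1}}\le1-\frac{\rho_k-z_j}{\delta_k}=\frac{z_j-(\rho_k-\delta_k)}{\delta_k}.$$

Dividing the inequality of Lemma 1 by $\beta^2$ therefore gives

$$\mathbb E_kX_{k+1}\le X_k+4M\eta_k^2/\delta_{k+1}^2\qquad\text{on }\{k<\tau\}.$$

Summing over $k$ yields $\Pr(\tau\le K)\le\mathbb EX_{\min(\tau,K)}\le4M\sum_{k<K}\eta_k^2/\delta_{k+1}^2$. ∎

### A.3 Proof of Theorem 1

Write $T=T_1$, $s_l=s/2^{l-1}$ and $K=\sum_lT_l$. Condition (3.2) gives

$$m^2s^2\le ms^2T\le a\le1,\qquad z_1(V_0)\le\sqrt{2d_0}\le\mu sT/2.$$

We apply Lemma 2 with

$$\delta=\mu\min(1,sT/2),\qquad b_k=\mu\Big(ms_R+\sum_{i=k}^{K-1}\eta_i\Big),\qquad\rho_k=\min\big(z_1(V_0)+\delta,\ b_k\big).$$

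Since $b_0\ge\mu sT\ge z_1(V_0)+\delta$, the barrier starts at the required height. It falls by at most $\mu\eta_k$ at step $k$, and $\delta_k=\min(\delta,b_k)$.

Suppose that step $k$ lies in run $l$ and is followed by $i$ further steps of that run. Every later run has at least $m$ steps, so $b_{k+1}\ge\mu s_l(m+i)$. Hence

$$\frac{\eta_k}{b_{k+1}}\le\frac1{\mu(m+i)},\qquad\frac{\eta_k}\delta\le\frac{\max(s,2/T)}\mu\le\frac2{\mu m}.$$

Both ratios are at most $\mu/2$ because $m\ge4/\mu^2$, so the hypotheses of Lemma 2 hold. Using $\sum_k\eta_k^2\le\frac43s^2T$, we also obtain

$$\sum_{k<K}\frac{\eta_k^2}{\delta_{k+1}^2}\le\frac{4\max(s^2T,4/T)}{3\mu^2}+\frac R{\mu^2}\sum_{i\ge0}\frac1{(m+i)^2}\le\frac{16/3+2R}{\mu^2m}\le\frac{8R}{\mu^2m}.$$

The barrier is therefore reached with probability at most $32MR/(\mu^2m)\le2R\lambda$. If it is not reached, then

$$d_r^2(\hat V,V_\star)\le z_1(V_K)^2<b_K^2=\frac{4\mu^2m^2s^2}{4^R}\le\frac a{4^R}.\qquad∎$$

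## B Necessity of the Two Corrections

These examples are not used in the proof of Theorem 1.

### B.1 The Initialization Radius

Let $2/3<\gamma\le1$, $D=2$ and $r=1$. Choose positive rationals $p,q$ with $p+q=1$, and an angle $\psi\in(0,\pi/2)$, such that

$$1-\gamma/2<\cos\psi<q/p<\gamma.$$

Place $pN$ inliers at $(1,0)^\top$ and $qN$ outliers at $y=(\cos\psi,\sin\psi)^\top$. Then $\mathcal S_\gamma(\mathcal X)=\mathcal S_{\gamma,\mathbb E}=\gamma p-q>0$, and $V_0=y$ satisfies $d_0<\gamma/2$.

At $V=(\cos t,\sin t)^\top$, the energy is $f(t)=p|\sin t|+q|\sin(t-\psi)|$. Its one-sided derivatives at $\psi$ are $p\cos\psi\pm q$, so $f'(t)$ has the sign of $t-\psi$ near $\psi$. By (2.1),

$$\|Q_{V_+}y\|^2\le\|y-(V-\eta G)V^\top y\|^2=\|Q_Vy+\eta GV^\top y\|^2.$$

The expected cross term is $-\eta\sin(2(t-\psi))f'(t)$, or zero at $t=\psi$. It is therefore nonpositive on a fixed neighborhood of the line through $y$. On that neighborhood, each step increases $\|Q_Vy\|^2$ by at most $(1+M)\eta^2$ in expectation.

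Stopping as in Appendix A.2, the iterates leave the neighborhood with probability $O(\sum_k\eta_k^2)=O(T_1^{1-2\nu})$. For small fixed $a$, the probability of reaching error $a$ thus tends to zero as $T_1\to\infty$. This applies to all three algorithms.

### B.2 The Length of the First Run

We have $z_1(V)=\|VV^\top-V_\star V_\star^\top\|_2$. One step of (2.1) satisfies

$$\|V_+V_+^\top-VV^\top\|_2=\|Q_{V_+}V\|_2\le\eta\|G\|_F.$$

The total variation of $z_1$ during the first run therefore has expectation at most $\sqrt{1+M}\,c_1aT_1^{1-\nu}$.

Passing from $d_0=2a$ to error $a$ requires $z_1$ to fall by an amount of order $\sqrt a$. If $c_1$ and $T_1$ stay fixed as $a\to0$, Markov's inequality bounds the probability of success by $O(\sqrt a)$. So for fixed $c_1$, no run length that depends on $a$ and $d_0$ only through $a/d_0$ can suffice.
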